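# An Equal-Capacity Minimax Theorem for Non-Convex Games, or: Picking on a Network Your Own Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two neural networks are trained against each other, the payoff is often concave-convex in the functions or distributions they represent, although it is not in their weights. The known minimax theorem for such games carries a handicap: a network with $p$ parameters is proved safe only against opponents with about $\epsilon\sqrt p$ parameters. We remove the handicap. We prove that min-max and max-min, taken over the same two classes of networks, agree to within $\epsilon$ at all sizes outside a bounded number of doublings, unless the payoff contains a long copy of the game "name the larger number". If the payoff is $L$-Lipschitz in a Hilbert norm for one player, at most $e^{(\pi+o(1))L/\epsilon}$ doublings are exceptional, whatever the input dimension, depth or activation. The constant $\pi$ is optimal, already for ReLU networks with one hidden layer. Letting the two sizes differ shortens the worst-case wait for an equilibrium from doubly to singly exponential in $1/\epsilon$.

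## 1 INTRODUCTION

Generative adversarial networks (GANs) and self-play agents are obtained by training one neural network against another. The intended outcome is the one that von Neumann's theorem provides for matrix games: a value, and a strategy for each player that secures it. That theorem does not apply, because the payoff is nonconcave-nonconvex (NC-NC) in the weights.

Gidel et al. (2021) pointed out that the payoff is usually concave-convex in the *models*, that is, in the functions or distributions computed by the networks. For bilinear payoffs they found a pair of networks with $p$ parameters that is an approximate equilibrium against deviations with roughly $\epsilon\sqrt{p/\log p}$ parameters. This does not settle the game actually being played, in which a player may deviate to any network of its own architecture. We ask: *do two networks have an equilibrium against opponents of their own size?*

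Let $\mathcal F_p$ and $\mathcal G_q$ be the models available to the two players at sizes $p$ and $q$, and let $\varphi$ be the models' payoff. Set

$$
\overline V(p,q)=\inf_{g\in\mathcal G_q}\sup_{f\in\mathcal F_p}\varphi(f,g),\qquad
\underline V(p,q)=\sup_{f\in\mathcal F_p}\inf_{g\in\mathcal G_q}\varphi(f,g),\qquad
\mathrm{Gap}=\overline V-\underline V .
$$

If $\mathrm{Gap}(p,q)<\epsilon$, a single pair of networks is a pure $\epsilon$-Nash equilibrium against all deviations in $\mathcal F_p$ and $\mathcal G_q$.

Our main result is that $\mathrm{Gap}(p,p)\le\epsilon$ for all $p$ outside a bounded number of intervals of the form $[P,2P]$.

- Theorem 1 bounds this number, for every bounded concave-convex payoff, in terms of the longest "larger number" subgame. For biaffine payoffs it has a converse.
- Theorem 2 gives the dimension-free bound $e^{(\pi+o(1))L/\epsilon}$ under a one-sided Lipschitz condition. The condition is automatic for bounded biaffine games between bounded functions.
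- Theorem 3 shows that this bound, including the constant $\pi$, is attained by ordinary ReLU networks.
- Theorem 4 shows that equilibria appear much sooner if the ratio of the two sizes may be chosen.

The appendix contains complete proofs.

## 2 RELATED WORK

**Pure equilibria between networks.** The closest work is Gidel et al. (2021). We take from it the concave-convex setting and the observation that an average of networks is a larger network. Arora et al. (2017), building on Lipton and Young (1994), obtain pure equilibria for GANs whose generator is much larger than the discriminator. Their argument uses the optimality of a constant discriminator. Zhang et al. (2018) bound the duality gap of multi-generator GANs, up to terms that measure the discriminator's nonconvexity. Farnia and Ozdaglar (2020) give GANs with no Nash equilibrium. Patel and Vlatakis-Gkaragkounis (2025) prove convergence of gradient dynamics in games with hidden strong convexity, at widths that grow polynomially with the number of samples. We know of no earlier dimension-free result for two nonconvex classes of equal size.

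**The larger number game.** This game is the known obstruction to the minimax theorem in *mixed* strategies (Hanneke et al., 2021; Daskalakis and Golowich, 2022; Holzman, 2023). Assos et al. (2023) extract a copy of it from a long run of the double oracle algorithm, and our proof of Theorem 1 uses a similar escalation. Halpern et al. (2015) show that an arms race in computation can destroy equilibria. We show that the same obstruction governs *pure* equilibria in nonconvex model classes.

**Statements about most sizes.** Błasiok et al. (2024) prove that loss minimization yields multicalibration for all but a bounded number of network sizes. Their argument uses the fact that the optimal loss decreases with size. Theorem 4 is of this kind. When both players grow together the value need not be monotone, so Theorems 1 and 2 require a different argument.

**Half-graphs in Hilbert space.** Jing (2026), following an idea he attributes to Tao, uses Hilbert's inequality to bound half-graphs of the inner product by about $e^{\pi/\epsilon}$. We reuse that computation in Theorem 2. Our lower bound uses the coefficients of $(1-z)^{-1/2}$, which are familiar from factorizations of the triangular all-ones matrix (Fichtenberger et al., 2023). The additional task here is to defeat *every* network of a given width with another network of that width.

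## 3 MOTIVATION: WHY EQUAL CAPACITY IS DIFFERENT

A network can imitate a mixed strategy over smaller networks. To use this fact for both players at once, each would have to be larger than the other. Sharper approximation bounds reduce the handicap, but do not break this circle. Universal approximation does not help either, since the size it requires depends on the game and can be exponential in the input dimension.

Boundedness and concave-convexity alone are in fact insufficient.

**Example 1.** A generator picks a probability vector $f\in\mathbb R^d$ and a discriminator picks $g\in[0,1]^d$. At size $p$, each may use $p$ nonzero entries. The generator receives $\varphi(f,g)=\langle u-f,g\rangle$, where $u$ is uniform. Moving second, it puts its mass on a smallest entry of $g$ and earns at least $0$. Moving first, it is answered by the indicator of its support and earns at most $p/d-1$. Hence $\mathrm{Gap}(p,p)\ge 1/2$ for all $p\le d/2$.

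We therefore need to identify which payoffs allow a gap to persist over many sizes.

## 4 ASSUMPTIONS FOR NC-NC GAMES

**Assumption 1.** The models lie in convex sets $\mathcal X$ and $\mathcal Y$. The payoff $\varphi:\mathcal X\times\mathcal Y\to[-B,B]$ is concave in its first argument and convex in its second.

**Assumption 2.** The classes $\mathcal F_p\subseteq\mathcal X$, $p\ge1$, are nonempty and increase with $p$. There is $\kappa\ge2$ such that $f,f'\in\mathcal F_p$ implies $(f+f')/2\in\mathcal F_{\kappa p}$. The same holds for the classes $\mathcal G_q\subseteq\mathcal Y$.

By induction, an average of $2^k$ members of $\mathcal F_p$, with repetitions allowed, lies in $\mathcal F_{\kappa^kp}$. Our positive results use no other property of neural networks.

**Example 2 (functions).** Fix a depth and any activation. Let $\mathcal F_p$ consist of the fully connected networks of width at most $p$, with a linear output layer, that lie in $\mathcal X$. Placing two networks side by side gives $\kappa=2$. The set $\mathcal X$ may impose any convex constraint, such as a bound on the outputs or on the Lipschitz constant.

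**Example 3 (distributions).** Consider ReLU generators of any depth, with skip connections, that map uniform noise $z\in[0,1]^{d_{\rm in}}$ into $[0,1]^d$ and have at most $qd$ nonzero parameters. Let $\mathcal G_q$ be the total-variation closure of their laws. Taking the closure does not change the gap when the payoff is the expectation of a bounded function.

Given generators $g$ and $g'$, feed both the input $(|2z_1-1|,z_2,\dots)$. Output $\mathrm{ReLU}(g-s)+\mathrm{ReLU}(g'-1+s)$, where $s(z_1)$ is a ramp from $0$ to $1$ near $z_1=1/2$. This adds $O(d)$ parameters. As the ramp steepens, the output law converges to the even mixture of the two laws. So Assumption 2 holds with an absolute constant $\kappa$.

The explicit rates use one more assumption, which concerns only one of the players.

**Assumption 3.** There is an affine map $\Phi$ from $\mathcal X$ into the unit ball of a real Hilbert space $\mathcal H$ such that, for all $f,f',g$,
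$$|\varphi(f,g)-\varphi(f',g)|\le L\,\|\Phi f-\Phi f'\|.$$

For instance, it holds when the first player picks a function with values in $[-1,1]$ and the payoff is Lipschitz in its mean-square norm under some input distribution. Section 6 gives further cases.

## 5 AN EQUAL-CAPACITY MINIMAX THEOREM

**Theorem (informal).** *Unless the payoff contains a long "larger number" game, two networks of comparable sizes have a pure $\epsilon$-equilibrium at all but a bounded number of scales.*

The argument has three steps. (i) If a scale has a gap, then whoever moves second at that scale can exploit any single network. (ii) Mixtures of networks from earlier scales are single networks at this scale, so by duality one reply exploits all of the earlier networks simultaneously. (iii) Repeating this at many scales produces a sequence in which each network beats all of its predecessors.

### 5.1 The Only Obstruction

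**Definition 1.** An integer $j\ge0$ is an *$\epsilon$-exceptional scale* if $\mathrm{Gap}(p,q)>\epsilon$ for some $p,q\in[\kappa^j,\kappa^{j+1}]$. We write $E(\epsilon)$ for the number of such scales.

**Definition 2.** An *$\epsilon$-half-graph of length $N$* consists of $(f_t,g_t,v_t)\in\mathcal X\times\mathcal Y\times\mathbb R$, $1\le t\le N$, such that
$$\varphi(f_t,g_i)\ge v_t+\epsilon\quad\text{and}\quad\varphi(f_i,g_t)\le v_t\qquad\text{for all } i<t .$$

This is the larger number game with margin $\epsilon$. Whether it is present depends only on the models' payoff, and not on the architectures.

**Theorem 1.** *Let Assumption 1 hold.*

*(a) Let $0<\eta<\epsilon\le2B$, and suppose there is no $(\epsilon-\eta)$-half-graph of length $N$. Then, for all classes satisfying Assumption 2,*
$$E(\epsilon)\le N\Big(2\big\lceil\log_2(16NB^2/\eta^2)\big\rceil+1\Big).$$

*(b) Suppose $\varphi$ is affine in each argument and has $\epsilon$-half-graphs of every length. Then for every $n$ there are classes satisfying Assumption 2 with $\kappa=2$ such that $\mathrm{Gap}(p,p)\ge\epsilon/6$ for all $1\le p<2^n$.*

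Thus, for a biaffine payoff, $E(\epsilon)$ is bounded uniformly over the classes for every $\epsilon$ if and only if half-graphs have bounded length at every margin.

### 5.2 A Dimension-Free Bound

**Theorem 2.** *Under Assumptions 1–3, with $0<\epsilon\le L\le B$,*
$$E(\epsilon)\le C\,(B/\epsilon)^3\,e^{\pi L/\epsilon},$$
*where $C$ is an absolute constant.*

The condition $L\le B$ can always be met by enlarging $B$. Starting from any size $p$, some $p'\in[p,\kappa^{E(\epsilon)+1}p]$ therefore has $\mathrm{Gap}(p',p')\le\epsilon$. The bound on $p'/p$ does not depend on $p$, on the dimension, or on any smoothness in the weights. Networks of size $p'$ may be far too small to approximate an equilibrium of the unrestricted game.

### 5.3 The Bound Is Sharp for ReLU Networks

Let $\gamma_d$ be the standard Gaussian measure on $\mathbb R^d$.

**Theorem 3.** *For every $\delta\in(0,1)$ there is $m_0$ such that the following holds for all large $n$. There are a dimension $d$ and a biaffine payoff, with $\mathcal X=\mathcal Y$ the unit ball of $L_2(\gamma_d)$, that satisfies Assumptions 1 and 3 with $B=5$ and $L=1$, and for which*
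$$\mathrm{Gap}(m,m)\ge\frac{(1-\delta)\pi}{\ln n}\qquad\text{for all widths } m_0\le m\le 2^n/m_0 .$$
*Here both players use the ReLU networks of Example 2, with any fixed positive number of hidden layers.*

This game has $n-O_\delta(1)$ consecutive exceptional scales. By Theorems 2 and 3, the worst-case number of exceptional doublings for $B=5$ and $L=1$ is
$$\exp\big((\pi+o(1))/\epsilon\big)\qquad(\epsilon\to0).$$
In particular, the width may have to grow by a factor doubly exponential in $1/\epsilon$ before an equilibrium appears.

### 5.4 Unequal Sizes Reach Equilibrium Sooner

**Theorem 4.** *Under Assumptions 1–3, for every $p\ge1$ and every integer $n\ge1$,*
$$\frac1n\sum_{i=1}^n\mathrm{Gap}(\kappa^ip,\kappa^{n-i}p)\le\frac{2B\lceil2\log_2n\rceil+2L}{n}.$$

For fixed $B$, $L$ and $\kappa$, some pair of sizes within a factor $(1/\epsilon)^{O(1/\epsilon)}$ of $p$ thus has gap at most $\epsilon$. There is still no handicap, since each player may deviate within its whole class.

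## 6 APPLICATIONS

**Function against function.** In this case boundedness alone is enough.

**Proposition 1.** *Let $\mathcal X$ and $\mathcal Y$ be the sets of all continuous maps from compact input spaces into $[-1,1]^{d_1}$ and $[-1,1]^{d_2}$. Let $\varphi$ be any biaffine payoff with $|\varphi|\le B$ on $\mathcal X\times\mathcal Y$. Under Assumption 2, $E(\epsilon)\le Ce^{6B/\epsilon}$ for an absolute constant $C$.*

**Card games.** Chance deals private signals $x$ and $y$, which may be correlated. The players then play through a finite public betting tree with leaf set $Z$, and the utility satisfies $|u|\le1$. Let $f_z(x)\in[0,1]$ be the product of the first player's action probabilities on the path to $z$, and define $g_z(y)$ likewise. These models form convex sets, and
$$\varphi(f,g)=\mathbb E\sum_{z\in Z}u(x,y,z)f_z(x)g_z(y).$$
By Cauchy–Schwarz, Assumption 3 holds with $\Phi f=f/\sqrt{|Z|}$ in the mean-square norm and $L=|Z|$. The signal spaces do not enter the bound.

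**Colonel Blotto.** In the differentiable Blotto game of Gidel et al. (2021), allocations $a,b\in[0,1]^K$ yield $\frac1K\sum_k\sigma(a_k-b_k)$, where $\sigma$ is a centered sigmoid. A smooth periodic extension gives $\sigma(t)=\sum_nc_ne^{\mathrm i\pi nt/2}$ on $[-1,1]$, with $S=\sum_n|c_n|<\infty$. The map
$$\Phi f=\Big(\sqrt{|c_n|/(SK)}\;\mathbb E_{a\sim f}\,e^{\mathrm i\pi na_k/2}\Big)_{k,n}$$
verifies Assumption 3 with $L=S$, for any number of battlefields.

**Play near a reference distribution.** Theorem 1 also applies without a Hilbert structure. The next statement allows an arbitrary action space, as in self-play that is constrained to stay near a pretrained model.

**Proposition 2.** *Let $\mathcal X$ be the set of distributions $f$ with $\mathrm{KL}(f\|\mu)\le R$. Let $\varphi(f,g)=\mathbb E_{a\sim f}\,u(a,g)$, where $|u|\le B$ and $u(a,\cdot)$ is convex. Under Assumption 2, $E(\epsilon)\le\exp\big(C(1+R)B^2/\epsilon^2\big)$ for an absolute constant $C$.*

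## 7 DISCUSSION

Nonconvexity can destroy the equilibrium at a given network size. Theorem 1 shows that it can do so at many scales only if the payoff itself supports a long arms race. This gives a precise sense in which training a single pair of networks has a well-defined solution, without weakening the opponent.

The results have three limits. First, they concern existence, and do not show that gradient methods find the equilibrium. Second, the worst-case bounds are very large, and Theorem 3 shows that only further assumptions can reduce them substantially. Third, we obtain no dimension-free bound for an unconstrained Wasserstein GAN. Example 1 shows that games of that type can behave badly, although the classes there, as in Theorem 1(b), are not standard architectures.

## References

- S. Arora, R. Ge, Y. Liang, T. Ma, Y. Zhang. Generalization and equilibrium in generative adversarial nets (GANs). ICML, 2017.
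- A. Assos, I. Attias, Y. Dagan, C. Daskalakis, M. Fishelson. Online learning and solving infinite games with an ERM oracle. COLT, 2023.
- J. Błasiok, P. Gopalan, L. Hu, A. T. Kalai, P. Nakkiran. Loss minimization yields multicalibration for large neural networks. ITCS, 2024.
- C. Daskalakis, N. Golowich. Fast rates for nonparametric online learning: from realizability to learning in games. STOC, 2022.
- F. Farnia, A. Ozdaglar. GANs may have no Nash equilibria. arXiv:2002.09124, 2020.
- H. Fichtenberger, M. Henzinger, J. Upadhyay. Constant matters: fine-grained error bound on differentially private continual observation. ICML, 2023.
- G. Gidel, D. Balduzzi, W. M. Czarnecki, M. Garnelo, Y. Bachrach. A limited-capacity minimax theorem for non-convex games. AISTATS, 2021. arXiv:2002.05820.
- J. Y. Halpern, R. Pass, D. Reichman. On the non-existence of Nash equilibrium in games with resource-bounded players. arXiv:1507.01501, 2015.
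- S. Hanneke, R. Livni, S. Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. COLT, 2021.
- R. Holzman. The minimax property in infinite two-person win-lose games. arXiv:2310.19314, 2023.
- Y. Jing. A note on quantitative stability in Hilbert spaces. arXiv:2604.26754, 2026.
- R. Lipton, N. Young. Simple strategies for large zero-sum games with applications to complexity theory. STOC, 1994.
- D. Patel, E.-V. Vlatakis-Gkaragkounis. Solving neural min-max games: the role of architecture, initialization & dynamics. NeurIPS, 2025.
- G. Pisier. Grothendieck's theorem, past and present. Bull. Amer. Math. Soc. 49, 2012.
- M. Sion. On general minimax theorems. Pacific J. Math. 8, 1958.
- H. Zhang, S. Xu, J. Jiao, P. Xie, R. Salakhutdinov, E. P. Xing. Stackelberg GAN: towards provable minimax equilibrium via multi-generator architectures. arXiv:1811.08010, 2018.

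## A PROOFS OF THE RESULTS OF SECTION 5

We use the minimax theorem in the following form (Sion, 1958): a separately continuous biaffine function on a product of compact convex sets has a saddle point.

### A.1 Proof of Theorem 1(a)

Let $k=\lceil\log_2(16NB^2/\eta^2)\rceil$ and $K=2^k$. Then $B\sqrt{N/K}\le\eta/4$ and $BN/K\le\eta/8$.

Suppose the bound fails. Then there are exceptional scales $j_1<\dots<j_N$ with $j_t\ge j_{t-1}+2k+1$. Choose $p_t,q_t\in[\kappa^{j_t},\kappa^{j_t+1}]$ whose upper and lower values satisfy $\overline V_t-\underline V_t>\epsilon$. Put $P_t=\kappa^{j_t+k+1}$. We construct $f_t\in\mathcal F_{P_t}$ and $g_t\in\mathcal G_{P_t}$ such that
$$
\varphi(f_t,g_i)\ge\overline V_t-\eta/2,\qquad \varphi(f_i,g_t)\le\underline V_t+\eta/2\qquad(i<t).\tag{1}
$$
With $v_t=\underline V_t+\eta/2$, this is an $(\epsilon-\eta)$-half-graph of length $N$, a contradiction.

Choose $f_1$ and $g_1$ arbitrarily, and let $t\ge2$. Given a probability vector $\lambda\in\mathbb R^{t-1}$, round it to a probability vector $\lambda'$ with entries in $\frac1K\mathbb Z$ and $\|\lambda-\lambda'\|_1\le N/K$. The model $g'=\sum_i\lambda_i'g_i$ is an average of $K$ members of $\mathcal G_{P_{t-1}}$. Since $\kappa^kP_{t-1}\le\kappa^{j_t}\le q_t$, it belongs to $\mathcal G_{q_t}$. By convexity in $g$,
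$$
\sup_{f\in\mathcal F_{p_t}}\sum_{i<t}\lambda_i\varphi(f,g_i)\ \ge\ \sup_{f\in\mathcal F_{p_t}}\varphi(f,g')-\frac\eta8\ \ge\ \overline V_t-\frac\eta8 .
$$

Let $W$ be the convex hull of the vectors $(\varphi(f,g_i))_{i<t}$, $f\in\mathcal F_{p_t}$. The last display holds for every $\lambda$. By the minimax theorem, the closure of $W$ contains a point whose coordinates are all at least $\overline V_t-\eta/8$. Hence some finitely supported distribution on $\mathcal F_{p_t}$ has $\mathbb E\,\varphi(f,g_i)\ge\overline V_t-\eta/4$ for every $i<t$.

Draw $K$ independent samples from this distribution. The empirical mean of their payoff vectors has expected squared Euclidean error at most $NB^2/K\le(\eta/4)^2$. So for some sample, every coordinate of the empirical mean is at least $\overline V_t-\eta/2$. Let $f_t$ be the average of that sample. Then $f_t\in\mathcal F_{\kappa^kp_t}\subseteq\mathcal F_{P_t}$, and concavity in $f$ gives the first inequality of (1).

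The same construction with the players exchanged, applied to $f_1,\dots,f_{t-1}$, gives $g_t$. ∎

### A.2 Proof of Theorem 1(b)

Partition $[-B,B]$ into intervals of length at most $\epsilon/12$. In a long half-graph, color each pair $i<t$ by the intervals containing $\varphi(f_t,g_i)$ and $\varphi(f_i,g_t)$. Ramsey's theorem gives a monochromatic subsequence, which we index by $0,\dots,7n-1$. Put $l=\varphi(f_0,g_1)$ and $\Delta=\varphi(f_1,g_0)-l\ge\epsilon$. Then
$$\big|\varphi(f_a,g_b)-l-\Delta\,\mathbf 1\{a>b\}\big|\le\epsilon/12\qquad(a\ne b).$$

We use Efron's nontransitive dice:
$$D_1=(0,0,4,4,4,4),\quad D_2=(3,3,3,3,3,3),\quad D_3=(2,2,2,2,6,6),\quad D_4=(1,1,1,5,5,5).$$
Each beats the next, cyclically, with probability $2/3$ and without ties.

For $0\le j<n$ and $2^j\le p<2^{j+1}$, let $\mathcal F_p$ consist of the convex hull of $\{f_a:a<7j\}$ together with the two points $\mathbb Ef_{7j+D_1}$ and $\mathbb Ef_{7j+D_3}$. Define $\mathcal G_p$ in the same way from the $g_b$, using $D_2$ and $D_4$. For $p\ge2^n$, take $\mathcal X$ and $\mathcal Y$. Each level contains the convex hull of the previous one, so Assumption 2 holds with $\kappa=2$.

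At every level, the second mover has a die that beats the first mover's choice with probability at least $2/3$, without ties. Therefore $\underline V\le l+\Delta/3+\epsilon/12$ and $\overline V\ge l+2\Delta/3-\epsilon/12$. The gap is at least $\epsilon/6$. ∎

### A.3 Proof of Theorem 2

We first reduce to a biaffine game. For $g\in\mathcal Y$, let $S(g)$ be the set of pairs $(c,y)\in\mathbb R\times\mathcal H$ with $|c|\le B+L$, $\|y\|\le L$, and
$$c+\langle\Phi f,y\rangle\ge\varphi(f,g)\qquad\text{for all }f\in\mathcal X.$$
Let $\mathcal S_q=\bigcup_{g\in\mathcal G_q}S(g)$. The *linearized game* has classes $\mathcal F_p$ and $\mathcal S_q$, and payoff $c+\langle\Phi f,y\rangle$.

**Lemma 1.** *The linearized game satisfies Assumption 1 with bound $B+2L$, and Assumption 2 with the same $\kappa$. At every $(p,q)$, its lower value equals $\underline V(p,q)$ and its upper value is at least $\overline V(p,q)$.*

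*Proof.* Assumption 1 is clear on the convex set $\{|c|\le B+L,\ \|y\|\le L\}$. Convexity in $g$ gives $\frac12(S(g)+S(g'))\subseteq S(\frac{g+g'}2)$. The claim about upper values follows from the definition of $S(g)$.

It remains to show that, for any $f_0$ and $g$, some $(c,y)\in S(g)$ achieves equality at $f_0$. Consider
$$h(x)=\sup_{f\in\mathcal X}\big[\varphi(f,g)-L\|x-\Phi f\|\big].$$
This function is finite and $L$-Lipschitz on $\mathcal H$. It is concave, being a partial supremum of a jointly concave function. By Assumption 3, $h(\Phi f)=\varphi(f,g)$. Let $y$ be a supergradient of $h$ at $\Phi f_0$, so that $\|y\|\le L$, and set $c=\varphi(f_0,g)-\langle\Phi f_0,y\rangle$. ∎

By Lemma 1 it suffices to count the exceptional scales of the linearized game. Put $\eta=\epsilon^2/(8L)\le\epsilon/8$, and consider an $(\epsilon-\eta)$-half-graph in that game. Write $x_t=\Phi f_t$, and let $(c_t,y_t)$ be the second player's models.

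Split the indices into $\lceil4B/\eta\rceil$ groups, so that the $c_t$ differ by at most $\eta$ within each group. Renumber one nonempty group as $1,\dots,M$. Then
$$\langle x_t,y_i\rangle-\langle x_i,y_t\rangle\ge\epsilon-2\eta\qquad(i<t).$$

Hilbert's inequality states that the matrix with entries $1/(t-i)$ and zero diagonal has operator norm at most $\pi$. Apply it coordinatewise in $\mathcal H$, as in Jing (2026). This gives
$$
\pi LM\ \ge\ \sum_{i\ne t}\frac{\langle x_t,y_i\rangle}{t-i}\ \ge\ (\epsilon-2\eta)\sum_{a=1}^{M}\frac{M-a}{a}\ \ge\ (\epsilon-2\eta)\,M\Big(\ln M-\frac12\Big).
$$
Our choice of $\eta$ gives $\pi L/(\epsilon-2\eta)\le\pi L/\epsilon+\pi/3$. Hence $M\le5e^{\pi L/\epsilon}$.

So Theorem 1(a) applies to the linearized game with $N=O\big((B/\epsilon)^2e^{\pi L/\epsilon}\big)$. Its logarithmic factor is $O(L/\epsilon+\log(2B/\epsilon))=O(B/\epsilon)$. ∎

### A.4 Proof of Theorem 3

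We may assume $\delta<1/3$. We prove the bound $(1-3\delta)^2(1-o(1))\pi/\ln n$, which suffices after renaming $\delta$. Asymptotic notation refers to $n\to\infty$ with $\delta$ fixed.

We first build a game on $\mathbb R^{2n}$ that rewards access to later coordinates. We then make coordinate $n+j$ cost width about $2^j$. A narrower network can imitate that coordinate, but the imitation leaves a residual that a reply can exploit. As a result, only the second mover can afford to imitate.

**Lemma 2.** *Let $\alpha=(1-3\delta)\sqrt{\pi/\ln n}$. For large $n$ there is a biaffine function*
$$\varphi_0(x,y)=\langle x,T_0y\rangle+\langle x,a_0\rangle+\langle b_0,y\rangle+c_0$$
*on $\mathbb R^{2n}\times\mathbb R^{2n}$, with $\|T_0\|\le1$, $\|a_0\|=o(1)$, and $|\varphi_0|\le4$ on the unit balls, that has the following property. For each $n\le J\le2n$ there is $x^J$ supported on $\{1,\dots,J\}$ such that, for all $x$ and $y$,*
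$$
\varphi_0(x,x^J)\le2\|x_{\ge J}\|,\qquad \varphi_0(x^J,y)\ge\alpha^2(1-1/n)-2\|y_{\ge J}\| .\tag{2}
$$
*Moreover, $\|x^J\|\le1-3\delta+o(1)$ and $\|x^J\|_\infty=o(1)$, uniformly in $J$.*

*Proof.* Let $T_{ij}=\frac1{\pi(i-j+1/2)}$ for $i,j\ge0$. This is the Toeplitz matrix of the unimodular symbol $\mathrm ie^{-\mathrm i\theta/2}$ on $(0,2\pi)$, so $\|T\|\le1$. Let $u_a=\prod_{i=1}^a(1-\frac1{2i})$, with $u_0=1$. Wallis' inequalities give $\frac1{\pi(a+1/2)}\le u_a^2\le\frac1{\pi a}$ for $a\ge1$.

Define $w^J_i=u_iu_{J-i}/u_J$ for $0\le i\le J$, and $w_i^J=0$ for $i>J$. Comparing residues shows that
$$
\sum_{i=0}^J\frac{u_iu_{J-i}}{z-i}=\frac{\prod_{j=1}^J(z-j+\frac12)}{\prod_{i=0}^J(z-i)} .
$$
Evaluating at $z=\frac12,\dots,J-\frac12$ and at $z=-\frac12$ yields
$$
(Tw^J)_i=0\ \ (0\le i<J),\qquad (T^\top w^J)_j=0\ \ (1\le j\le J),\qquad (T^\top w^J)_0=\frac1{\pi(J+\frac12)u_J^2}\ge1-\frac1J.\tag{3}
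$$

Let $n\le J\le4n$ and $0\le a\le J-n/2$. Then
$$1\le \frac{u_{J-a}}{u_J}=\prod_{i=J-a+1}^J\Big(1+\frac1{2i-1}\Big)\le e^{a/n},$$
so $u_au_{J-a}/u_J=u_a+O(n^{-1/2})$. Consequently,
$$
w_i^J=u_i+O(n^{-1/2})\ \ (i\le n/2),\qquad w_i^J=u_{J-i}+O(n^{-1/2})\ \ (n/2<i\le J).\tag{4}
$$

Let $\bar w$ be the restriction of $w^{4n}$ to $[0,n/2]$. Identify $\mathbb R^{2n}$ with the sequences supported on $\{1,\dots,2n\}$, and define
$$\varphi_0(x,y)=\langle\alpha\bar w+x,\ T(\alpha\bar w+y)\rangle,\qquad x^J=\alpha(w^J-\bar w).$$
Since $w_0^J=\bar w_0=1$, the vector $x^J$ is supported on $\{1,\dots,J\}$.

By (4), $w_i^J-\bar w_i=u_{J-i}+O(n^{-1/2})$ for all $0\le i\le J$. Also $\sum_{a\le2n}u_a^2\le\frac1\pi\ln n+O(1)$. These two facts give the stated bounds on $x^J$. In the same way $\|\alpha\bar w\|\le1$ for large $n$. Hence $|\varphi_0|\le4$ on the unit balls, and $\|\alpha w^J\|\le2$. Since $\alpha\bar w+x^J=\alpha w^J$, the inequalities (2) follow from (3).

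Finally, $a_0$ is the restriction of $\alpha T\bar w$ to $\{1,\dots,2n\}$. By (3), on these coordinates $T\bar w=-Tw'-Tw''$, where $w'$ and $w''$ are the restrictions of $w^{4n}$ to $(n/2,3n]$ and $(3n,4n]$. By (4), $\|w'\|=O(1)$ and $\|w''\|_1=O(\sqrt n)$. For $i\le2n$ and $j>3n$ we have $|T_{ij}|\le1/n$, so each relevant coordinate of $Tw''$ is $O(n^{-1/2})$. Thus $\|a_0\|=O(\alpha)=o(1)$. ∎

**The game.** Split the coordinates of $\mathbb R^d$, where $d=2^{n+1}-2$, into blocks of sizes $2^1,\dots,2^n$. Let $P_j$ be the projection onto block $j$. The matrices $M_j=2^{-j/2}P_j$ are orthonormal for the Frobenius inner product, whose norm we write $\|\cdot\|$. For symmetric $F$, put $F^\perp=F-\sum_j\langle F,M_j\rangle M_j$.

For $X\sim\gamma_d$ and $1\le i,j\le n$, define
$$
Q(f)=\tfrac1{\sqrt2}\,\mathbb E\big[f(X)(XX^\top-I)\big],\qquad \xi_i(f)=\mathbb E[f(X)X_i],\qquad \xi_{n+j}(f)=\langle Q(f),M_j\rangle .
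$$
Bessel's inequality for the Hermite polynomials of degrees one and two gives $\|\xi(f)\|^2+\|Q(f)^\perp\|^2\le\|f\|^2$. The payoff is
$$
\varphi(f,g)=\varphi_0(\xi(f),\xi(g))+\langle Q(f)^\perp,Q(g)^\perp\rangle .
$$
On the unit balls it is bounded by $5$, and it is $(1+\|a_0\|)$-Lipschitz in $f$. Dividing by $1+\|a_0\|$ at the end makes $L=1$.

**What a network of width $m$ can do.** Such a network $f$ depends only on the projection of $X$ onto a subspace of dimension at most $m$. By Gaussian independence, $Q(f)$ vanishes on the orthogonal complement of that subspace. Hence $\operatorname{rank}Q(f)\le m$.

For the converse, approximate $H(t)=(t^2-1)/\sqrt2$ in $L_2(\gamma_1)$ by an even continuous piecewise linear function, then center and rescale it. This gives an even $\rho$, computed by $r=r(\delta)$ ReLU units, with
$$\mathbb E\rho=0,\qquad \mathbb E[\rho H]=1,\qquad \|\rho\|\le1/(1-\delta).$$
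Put $s=\lfloor m/(4r)\rfloor$. Taking $m_0\geq 20r$ ensures $s\ge m/(5r)$.

Call $(b,G)$ *feasible* if $b\in\mathbb R^n$, $G$ is symmetric of rank at most $2s$, and $\|b\|^2+\|G\|^2\le(1-\delta)^2$. Given a spectral decomposition $G=\sum_a\lambda_av_av_a^\top$, let
$$g(x)=\sum_{i\le n}b_ix_i+\sum_a\lambda_a\,\rho(\langle v_a,x\rangle).$$
Then $(\xi_i(g))_{i\le n}=b$, $Q(g)=G$, and $\|g\|^2=\|b\|^2+\|\rho\|^2\|G\|^2\le1$. This network uses at most $2+2rs\le m$ units. Any further hidden layers can pass its value on with two units each. So every feasible pair is realized at width $m$.

**The reply.** Fix an integer $k\ge1$ with $2^{(3-k)/2}\le\delta/(20\sqrt r)$, and take $m_0\ge2^k$. For $m_0\le m\le2^n/m_0$, put $j_1=\lceil\log_2m\rceil+k\le n$ and $J=n+j_1$.

Let $f$ be any network of width $m$, and write $F=Q(f)$, $\xi=\xi(f)$ and $\nu=\|F^\perp\|$. We find a feasible reply with payoff at most $0$.

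*Step 1: the late coordinates of $f$ are controlled by $\nu$.* For $j\ge j_1$, the matrix $P_jFP_j$ has rank at most $m\le2^{j-k}$. Therefore
$$
\xi_{n+j}^2=2^{-j}(\operatorname{tr}P_jFP_j)^2\le2^{-k}\|P_jFP_j\|^2=2^{-k}\big(\xi_{n+j}^2+\|P_jF^\perp P_j\|^2\big).
$$
Rearranging and summing over $j\ge j_1$ gives $\|\xi_{\ge J}\|^2\le2^{1-k}\nu^2$. By the choice of $k$,
$$2\|\xi_{\ge J}\|\le\frac{\delta\nu}{20\sqrt r}.\tag{5}$$

*Step 2: imitating $x^J$ with rank $s$.* Put
$$j_0=\lfloor\log_2s\rfloor-2,\qquad h=j_1-j_0,\qquad t=\lfloor s/(2h)\rfloor.$$
Then $2\le h\le k+4+\log_2(5r)$. If $m_0$ is large in terms of $\delta$, then $j_0\ge0$, $1\le t\le2^{j_0+1}$, and $2^{j_1}/t=O_\delta(1)$.

For $j_0<j\le j_1$, let $P_j'$ be the projection onto $t$ coordinates of block $j$. Set $b=(x_i^J)_{i\le n}$ and
$$
G_0=\sum_{j\le j_0}x^J_{n+j}M_j+\sum_{j_0<j\le j_1}x^J_{n+j}\frac{2^{j/2}}{t}P_j' .
$$
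Then $\langle G_0,M_j\rangle=x^J_{n+j}$ for all $j$, and $\operatorname{rank}G_0\le2^{j_0+1}+ht\le s$. Uniformly in $m$,
$$\|G_0^\perp\|^2\le h\,(2^{j_1}/t)\,\|x^J\|_\infty^2=o(1).$$
Hence $\|b\|^2+\|G_0\|^2=\|x^J\|^2+\|G_0^\perp\|^2\le(1-2\delta)^2$ for large $n$. By (2) and (5), the payoff of $f$ against $(b,G_0)$ is at most
$$\Big(\frac{\delta}{20\sqrt r}+o(1)\Big)\nu\ \le\ \frac{\delta\nu}{10\sqrt r}.\tag{6}$$

*Step 3: exploiting the residual.* With $f$ and $b$ fixed, the payoff is affine in $G$. Its gradient is $F^\perp$ plus a combination of the $M_j$, so it has the form $Z=F+\sum_j\zeta_jP_j$.

Let $\|Z\|_{(a)}$ be the Euclidean norm of the $a$ largest singular values of $Z$. This is a norm, and $\|Z\|_{(a')}\le\sqrt{a'/a}\,\|Z\|_{(a)}$ for $a'\ge a$.

If $2^j\ge2m$, then $Z$ acts as the scalar $\zeta_j$ on $\ker F\cap\operatorname{range}P_j$, which has dimension at least $m$. So $\sqrt m\,|\zeta_j|\le\|Z\|_{(m)}$ for these $j$. The matrix $F'=F+\sum_{2^j<2m}\zeta_jP_j$ has rank at most $5m$ and satisfies $(F')^\perp=F^\perp$. Thus
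$$
\nu\le\|F'\|=\|F'\|_{(5m)}\le\|Z\|_{(5m)}+\sqrt{5m}\max_{2^j\ge2m}|\zeta_j|\le2\sqrt5\,\|Z\|_{(m)}\le10\sqrt r\,\|Z\|_{(s)} .
$$
Truncating the spectral decomposition of $-Z$ and rescaling gives a symmetric $G_1$ with
$$\operatorname{rank}G_1\le s,\qquad \|G_1\|\le\delta,\qquad \langle Z,G_1\rangle=-\delta\|Z\|_{(s)}\le-\frac{\delta\nu}{10\sqrt r}.$$
The pair $(b,G_0+G_1)$ is feasible. By (6), its payoff against $f$ is at most $0$. Hence $\underline V(m,m)\le0$.

Now exchange the players. The same three steps, using the second inequality of (2) and the opposite sign in Step 3, answer every $g$ of width $m$ with payoff at least $\alpha^2(1-1/n)$. Hence $\overline V(m,m)\ge\alpha^2(1-1/n)$, which proves the theorem. ∎

### A.5 Proof of Theorem 4

We first show that, for all $p,q\ge1$ and integers $k\ge0$,
$$\overline V(p,\kappa^kq)\le\underline V(\kappa^kp,q)+2L\,2^{-k/2}.\tag{7}$$
The closed convex hulls of $\Phi(\mathcal F_p)$ and $\mathcal S_q$ are weakly compact, so the linearized game on these hulls has a value $V$. Fix $\tau>0$, and choose $\tau$-optimal strategies $x$ and $(c,y)$ that are finite convex combinations.

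We apply Maurey's sampling argument. An average of $2^k$ independent samples from the first combination is at expected distance at most $2^{-k/2}$ from $x$. So some $\bar f\in\mathcal F_{\kappa^kp}$ has $\|\Phi\bar f-x\|\le2^{-k/2}$. By Lemma 1,
$$\underline V(\kappa^kp,q)\ge V-\tau-L2^{-k/2}.$$
An average $(\bar c,\bar y)\in\mathcal S_{\kappa^kq}$ of $2^k$ samples from the second combination satisfies $\mathbb E\big[\bar c-c+\|\bar y-y\|\big]\le L2^{-k/2}$. By Lemma 1 again,
$$\overline V(p,\kappa^kq)\le V+\tau+L2^{-k/2}.$$
Letting $\tau\to0$ proves (7).

Take $k=\lceil2\log_2n\rceil$. If $k>n$, the theorem follows from $\mathrm{Gap}\le2B$. Otherwise, let $\overline V_i$ and $\underline V_i$ be the values at $(\kappa^ip,\kappa^{n-i}p)$. By (7), $\overline V_i\le\underline V_{i+k}+2L/n$ for $i\le n-k$. Therefore
$$
\sum_{i=1}^n(\overline V_i-\underline V_i)=\sum_{i\le n-k}(\overline V_i-\underline V_{i+k})+\sum_{i>n-k}\overline V_i-\sum_{i\le k}\underline V_i\le2L+2kB .\qquad∎
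$$

## B PROOFS OF THE RESULTS OF SECTION 6

### B.1 Proof of Proposition 1

Treat the output coordinate as part of the input. Then $\mathcal X$ and $\mathcal Y$ are the unit balls of $C(S)$ and $C(S')$ for compact spaces $S$ and $S'$.

Grothendieck's theorem (see Pisier, 2012) states that, for every bounded real bilinear form $\beta$ on such a product, there are probability measures $\mu$ and $\mu'$ with
$$|\beta(f,g)|\le K_G\|\beta\|\,\|f\|_{L_2(\mu)}\|g\|_{L_2(\mu')},\qquad K_G<1.79 .$$

Write $\varphi(f,g)=\beta_0(f,g)+a(f)+b(g)+c$, with $\beta_0$ bilinear and $a,b$ linear. On the unit balls,
$$|\beta_0(f,g)+a(f)|=\tfrac12|\varphi(f,g)-\varphi(-f,g)|\le B.$$
Replacing $g$ by $-g$ gives the same bound for $|\beta_0(f,g)-a(f)|$. Add an isolated point to $S'$, with coordinate $s$. The form $\beta(f,(g,s))=\beta_0(f,g)+s\,a(f)$ then has norm at most $B$.

Applying Grothendieck's theorem and setting $s=1$ shows that Assumption 3 holds with $\mathcal H=L_2(\mu)$ and $L=1.79B$. Since $1.79\pi<6$, Theorem 2 gives the claim for $\epsilon\le L$. Larger $\epsilon$ are covered because $E$ is nonincreasing. ∎

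### B.2 Proof of Proposition 2

We may assume $\epsilon\le2B$. In an $\epsilon/2$-half-graph, $v_t\in[-B,B]$ for all $t\ge2$. Split these indices into $\lceil8B/\epsilon\rceil$ groups, so that the $v_t$ differ by at most $\epsilon/4$ within each group.

Suppose a group has at least $2^{D+1}$ members, and renumber them. Place the first $2^D$ even-numbered $f_t$, in order, at the leaves of a binary tree of depth $D$. Label each node by the average of the leaves below it.

Consider a node $f$ with children $f_-$ and $f_+$. Some odd index $t$ separates the leaves of the two children. By linearity in $f$, $\varphi(f_+,g_t)-\varphi(f_-,g_t)\ge\epsilon/4$. Hence $\|f_\pm-f\|_1\ge\epsilon/(8B)$. By Pinsker's inequality,
$$
\tfrac12\sum_\pm\mathrm{KL}(f_\pm\|\mu)-\mathrm{KL}(f\|\mu)=\tfrac12\sum_\pm\mathrm{KL}(f_\pm\|f)\ge\frac{\epsilon^2}{128B^2}.
$$
Averaging over each level of the tree and summing over the levels gives $D\le128RB^2/\epsilon^2$.

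So $\epsilon/2$-half-graphs have length $O\big((B/\epsilon)\,2^{128RB^2/\epsilon^2}\big)$. Theorem 1(a) with $\eta=\epsilon/2$ completes the proof. ∎
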